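# How Many Optimal Arcs Does an Alternating Path Basis Miss?

Claude

*Autonomous unpublished manuscript*

This paper asks how much of the optimal $n\times n$ assignment already lies in the optimal alternating path basis of a relaxed problem. For independent exponential costs we show that, with high probability, the basis of a relaxed problem with $d\ge1$ unassigned columns misses only $O(d\log^9 n)$ optimal arcs. The bound holds for all relaxed problems and all roots at once, and it is best possible apart from the logarithmic factor. It leads to a modified relaxation algorithm which, for independent exponential or uniform costs and with high probability, needs only $O(\log n)$ bases and polylogarithmically many dual adjustments.

RELAXATION methods reach an optimal assignment through problems in which some columns are left unassigned. Hung and Rom [9] represent each such problem by its optimal alternating path (A-P) basis, which is a tree of shortest paths. One more column can then be enforced with a single arc from outside the tree, and $d$ columns with $d$ such arcs if their paths are disjoint. When the paths overlap, the tree must be rebuilt, and it is not clear that the old tree says anything about the final solution.

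In the worst case it says nothing: with two unassigned columns, every optimal arc may lie outside the basis. Even with random costs, the solution of a relaxed problem with one unassigned column can be wrong in $\Omega(\sqrt n/\log^2n)$ rows. We show that for exponential costs the basis nevertheless contains all but $O(d\log^9n)$ optimal arcs. Thus its degenerate arcs supply nearly all of a long correction. The relaxed problem may be chosen after the costs have been seen.

Caracciolo, Sicuro and Sportiello [1] study the same tree as the union of the optimal solutions obtained by deleting one line of a rectangular matrix. Mordant [14] finds the joint law of the tree and its dual variables for the full problem, and our Lemma 3 adapts his change of variables. D'Ambrosio [4] uses the tree to enumerate cheap alternating cycles with few nonbasic arcs. Chatterjee and Ray [2] prove a stability theorem for the resampling of one cost. We know of no earlier bound on the nonbasic arcs needed for $d$ simultaneous changes. The nearest analogue may be the logarithmic number of arcs on a shortest path in a randomly weighted complete graph (Janson [10]).

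The bound also bears on a question raised at the end of [9], namely how to enforce many constraints per cycle when the relaxed problem is a smaller assignment problem, as in Edmonds and Karp [5]. Our algorithm removes a fixed fraction of the violations in every cycle. On the random problems considered it makes $O(\log^{12}n)$ dual adjustments with high probability. The scaling method of Gabow and Tarjan [7], on which it is built, has a worst-case bound of order $\sqrt n$ phases in each scale.

## I. BASIS STRUCTURE OF THE RANDOM RELAXED PROBLEM

Unless otherwise stated, the costs $c_{ij}$, $i\in I$, $j\in J$, $I=J=\{1,\dots,n\}$, are independent exponential variables with mean 1. We take $n$ large and put $\ell=\lceil\log_2n\rceil$. All implied constants are absolute.

### 1. Relaxed Problem

A relaxed problem is given by a set of rows $R\subseteq I$ and integers $b_j\ge0$ with sum $|R|$:

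$$\text{(P)}\qquad \min\sum_{i\in R}\sum_jc_{ij}x_{ij}\quad\text{subject to}\quad\sum_jx_{ij}=1\ (i\in R),\quad\sum_{i\in R}x_{ij}=b_j\ (j\in J),\quad x\ge0 .$$

The case $R=I$ is the relaxation of [9], and the case $b_j\le1$ is a smaller assignment problem. Let $J_0,J_1,J_2$ be the columns with $b_j=0$, $b_j=1$ and $b_j\ge2$. The *defect* of P is

$$|J_0|=(n-|R|)+\sum_{j\in J_2}(b_j-1).$$

The assignment problem (AP) has defect zero. If the defect is at most $d$, then at most $d$ rows are absent and at most $2d$ rows are assigned to $J_2$.

Drop the columns of $J_0$ and choose a root $r$ among the others. An A-P basis is a spanning tree in which the parent of every row is the column assigned to it. Equivalently, $r$ has degree $b_r$ and every other column has degree $b_j+1$. The equations $v_r=0$ and $u_i+v_j=c_{ij}$ on the tree determine the dual variables. The basis is optimal if all reduced costs $\bar c(i,j)=c_{ij}-u_i-v_j$ are nonnegative.

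An optimal A-P basis $T$ exists and consists of shortest alternating paths [9]. Almost surely $T$ and the optimal solution are unique, and nonbasic arcs have positive reduced cost. For $d\ge1$, the number of pairs $(\mathrm P,r)$ with defect at most $d$ is at most

$$n(n+1)^d(2n+1)^d\le n^{4d}.\tag{1}$$

### 2. Range of the Dual Variables

Bounding dual variables by expansion is a familiar device (see Frieze and Sorkin [6]). We need a form that tolerates exceptions.

Let $Z$ have $N\le n$ elements. Call a relation $\to$ on $Z$ *$k$-expanding* if the following holds. Whenever $S,S'\subseteq Z$ satisfy $x=\min(|S|,|S'|)>k$ and $|S|+|S'|\ge N-2x$, we have $z\to z'$ for some $z\in S$ and $z'\in S'$.

LEMMA 1. (a) *Suppose the events $z\to z'$ are independent and each fails with probability at most $n^{-100/N}$. Then the relation is $k$-expanding except with probability $n^{-20(k+1)}$.*

(b) *Let the relation be $k$-expanding, let $\psi$ be a real function on $Z$, and let $\theta>0$. Suppose that for every $\lambda$ one can delete at most $k$ elements from each of $\{\psi\le\lambda\}$ and $\{\psi>\lambda+\theta\}$ so that no arrow leads from the first set to the second. Then, with at most $8k$ exceptions, the values of $\psi$ lie in an interval of length $3\ell\theta$.*

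*Proof.* (a) For given $x$ there are at most $2n^x(n+1)^{3x}$ pairs $S,S'$. The larger set has at least $\max(x,N-3x)\ge N/4$ elements, so a pair fails with probability at most $n^{-25x}$. Sum over $x>k$.

(b) Let $y$ be the smaller of the two sizes before deletion, and suppose $y>4k$. After deletion, $x\ge y-k>k$. By expansion, the number of values in $(\lambda,\lambda+\theta]$ exceeds $2x-2k\ge2y-4k>y$.

Let $\mu$ be a median of $\psi$. As long as $\lambda+\theta<\mu$, it follows that a set $\{\psi\le\lambda\}$ of size greater than $4k$ more than doubles when $\lambda$ increases by $\theta$. Hence at most $4k$ values are at or below $\mu-(\ell+1)\theta$. Likewise at most $4k$ exceed $\mu+\ell\theta$. ∎

Put $\theta_0=100(\ln n)/n$ and $w=6\ell\theta_0$. An arc is *cheap* if its cost is at most $\theta_0$. Let $\mathcal G$ be the event that the relation "$(i,j)$ is cheap" is 0-expanding and that

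$$\sum_{i\in I}\min_{j\in X}c_{ij}\le800\quad\text{for all }X\subseteq J\text{ with }|X|\ge n/200.\tag{2}$$

For fixed $X$, the sum multiplied by $|X|$ is a sum of $n$ standard exponentials, which exceeds $4n$ with probability at most $(4e^{-3})^n$. There are at most $2^n$ sets $X$, so $\mathcal G$ has probability $1-O(n^{-20})$.

On $\mathcal G$, any $x$ rows with $1\le x\le n/4$ have more than $3x$ cheap neighbors. Also, the cheap arcs contain a perfect matching, by Hall's theorem.

LEMMA 2. *Assume $\mathcal G$. Let $M$ be a matching with $n-k$ pairs, where $k\le n/1000$. Suppose $u_i+v_j=c_{ij}$ on $M$, and $u_i+v_j\le2\theta_0$ on all cheap arcs between nodes of $M$. Then all but $8k$ of the $u_i$ lie in an interval of length $w$, and the same is true of the $v_j$. After the at most $16k$ exceptional pairs are deleted, $u_i+v_j\le3w$ for all remaining rows and columns.*

*Proof.* Extend $M$ to a permutation $\sigma$, and write $i\to h$ if $(i,\sigma(h))$ is cheap. This relation is 0-expanding. If $i\to h$ and both rows belong to $M$, then, costs being nonnegative,

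$$-u_h\le v_{\sigma(h)}\le-u_i+2\theta_0\le v_{\sigma(i)}+2\theta_0 .$$

Apply Lemma 1(b) to $-u_i$ and to $v_{\sigma(i)}$, giving arbitrary values to the other $k$ rows. Some cheap arc joins a remaining row to a remaining column, so all remaining sums are at most $2\theta_0+2w\le3w$. ∎

For a relaxed problem of defect at most $d\le n/1000$, apply this with one assigned row from each nonempty column. On $\mathcal G$, all but $9d$ of its optimal $u_i$ then lie in an interval of length $w$.

### 3. Distribution of the Basis

Fix P and $r$. Call the columns of $J_1\setminus\{r\}$ *ordinary*. An ordinary column has two neighbors in $T$, and this pair of rows is its *link*. Define

$$H(t)=\sum_{i\in R}(u_i+t)_+,\qquad W(a)=\int_a^\infty e^{-H(t)}\,dt .$$

For a pair of rows $e=\{i,h\}$, let $a_e=-\min(u_i,u_h)$. Let $\kappa(e)$ be the number of rows whose dual variable is at least $-a_e$.

LEMMA 3. (a) *Given $(T,u,v)$, the variables $c_{ij}-(u_i+v_j)_+$ on nonbasic arcs are independent standard exponentials.*

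(b) *Given $(T,u)$, the $v_j$ of the ordinary columns are independent. If $j$ has link $e$, then $v_j$ has density $e^{-H(t)}/W(a_e)$ on $t\ge a_e$.*

(c) *Given $u$, the probability that specified distinct pairs $e_1,\dots,e_s$ are all links is at most $\prod_q2/\kappa(e_q)$.*

*Proof.* For a fixed tree with the required degrees, the map from $(u,v)$ to the basic costs has determinant $\pm1$. The tree is optimal exactly when every other cost is at least $u_i+v_j$. This gives (a), and shows that $(T,u,v)$ has density

$$\prod_{(i,j)\in T}\mathbf 1[u_i+v_j\ge0]\ \prod_{j\notin J_0}e^{-H(v_j)} .$$

Part (b) follows.

For (c), condition also on the neighborhoods of the nonordinary columns, and contract each of them in the complete graph on $R$. On integrating out $v$, we see that the links form a spanning tree of the contracted graph, chosen with probability proportional to the product of the conductances $W(a_e)$.

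By Kirchhoff's formula [12, Chap. 4], an edge belongs to such a tree with probability equal to its conductance times the effective resistance between its ends. Conditioning on the presence of other edges contracts them. By Rayleigh's principle, contracting edges or increasing conductances cannot increase a resistance. The $\kappa(e)$ rows with largest dual variables form a clique containing $e$, in which all conductances are at least $W(a_e)$. The resistance is therefore at most $2/(\kappa(e)W(a_e))$. ∎

## II. ARCS OUTSIDE THE BASIS

The idea is to compare the dual solutions of two relaxed problems. Their difference is monotone along each of the $O(d)$ paths on which the solutions differ. We show that it is also nearly constant on rows occupying similar positions in the tree. This leaves too little reduced cost to pay for many nonbasic arcs.

### 1. Decomposition of the Tree

Fix $1\le d\le n/1000$, a problem P of defect at most $d$, and a root. Let $\sigma(i)$ be the column assigned to row $i$. If this column is ordinary, let $\pi(i)$ be the other row of its link. The parent map $\pi$ defines a rooted forest on $R$.

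In each tree of this forest choose a centroid $z$, that is, a row whose removal leaves components of at most half the size. Call that tree the *piece* $\Gamma(z)$. Delete $z$ and repeat until every row has a piece.

Let $A(z)$ consist of $z$ and its descendants in $\Gamma(z)$, and let $B(z)$ consist of $z$ and its ancestors in $\Gamma(z)$. Since $\Gamma(z)\setminus A(z)$ is connected, $|A(z)|\ge|\Gamma(z)|/2$. If a path climbs from $h$ to $i$, then the first of its rows to be deleted, say $z$, satisfies

$$h\in A(z),\qquad i\in B(z).\tag{3}$$

The *type* $\tau(z)$ is the pair $(\alpha,\beta)$ of powers of two with $\alpha\le|\Gamma(z)|<2\alpha$ and $\beta\le|B(z)|<2\beta$. Thus $\beta\le\alpha$, and there are at most $\nu=(\ell+1)^2$ types. Pieces of one type are disjoint, so their number $N_\tau$ is at most $n/\alpha$. For each type that occurs, put

$$\Lambda_\tau=4N_\tau\alpha\beta\ \ge\sum_{z\text{ of type }\tau}|A(z)|\,|B(z)| .$$

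### 2. Probability Estimates

Call the $\lfloor n/100\rfloor$ rows with smallest $u_i$ *low* and the others *high*. Let $u^\circ$ be the least dual variable of a high row. Row $i$ is *open* if $\sigma(i)$ is ordinary and $v_{\sigma(i)}\ge-u^\circ$. If $h$ is high and $i$ is open, then by Lemma 3(a) the reduced cost $\bar c(h,\sigma(i))$ is conditionally either zero or standard exponential.

Let $\mathcal U$ be the event, determined by $u$, that $H(-u^\circ)\le800$ and at most $9d$ rows have $u_i>u^\circ+w$.

The event $\mathcal G$ implies $\mathcal U$. The interval found after Lemma 2 contains the value of a low row, which gives the second condition. The columns assigned to low rows form a set $X$ of size at least $n/200$, on which $v_j\ge-u^\circ$. Hence $u_i-u^\circ\le\min_{j\in X}c_{ij}$ for all $i\in R$, and (2) gives the first condition.

On $\mathcal U$ we have $W(-u^\circ)\ge e^{-800}/n$, because $H$ has slope at most $n$. Also $W(-u^\circ-w)\le w+W(-u^\circ)$. Therefore

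$$W(-u^\circ)\ge\gamma\,W(-u^\circ-w),\qquad\text{where }1/\gamma=1+e^{800}nw=O(\ell^2).\tag{4}$$

A type is *long* if $\beta\ge400\ell/\gamma$. A row $z$ of long type is *rich* if $B(z)$ has at least $\gamma\beta/4$ open rows and $A(z)$ has at least $\alpha/(100\ell)$ high rows.

LEMMA 4. *The probability that $\mathcal U$ holds and some long type has more than $11d$ rows that are not rich is $O(n^{-20d})$.*

*Proof.* Fix a long type, and first condition on $(T,u)$ with $u$ in $\mathcal U$. Set aside the at most $9d$ pieces containing a row with $u_i>u^\circ+w$. In any other piece, at least $\beta/2$ rows of $B(z)$ have a parent. By Lemma 3(b) and (4), these rows are open independently, each with probability at least $\gamma$.

By Chernoff's bound, fewer than $\gamma\beta/4$ are open with probability at most $e^{-\gamma\beta/16}\le n^{-25}$. Disjoint pieces are independent, so $d$ of them fail in this way with probability at most $n^{-24d}$.

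Next condition on $u$ alone. Suppose $A(z)$ has too few high rows. Let $g$ count its rows that are high or equal to $z$, and let $s$ count the rest. Then $1\le g\le\alpha/(80\ell)$, so $s\ge30g\ell$. Each of these $s$ low rows is linked to its parent in $A(z)$, and the $s$ links are distinct.

A pair containing a low row has $\kappa(e)\ge2n/3$. The bounds of Lemma 3(c), summed over all choices of such rows and links, are therefore at most

$$\sum_{g\ge1}\ \sum_{s\ge30g\ell}n^g\Big(\frac{en}{100s}\Big)^s(2s)^s\Big(\frac3n\Big)^s\le\sum_{g\ge1}\ \sum_{s\ge30g\ell}n^g2^{-s}\le n^{-25}.$$

These bounds multiply for disjoint configurations. Hence $d$ pieces fail in this way with probability at most $n^{-25d}$. Sum over the types. ∎

For a long type put $\theta_\tau=C_0\ell^4/\Lambda_\tau$, where $C_0$ is a large constant. For rich rows $z,z'$ of this type, write $z\to z'$ if $\bar c(h,\sigma(i))\le\theta_\tau$ for some open $i\in B(z)$ and some high $h\in A(z')$.

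LEMMA 5. *Except with probability $O(n^{-20d})$, this relation is $d$-expanding for every long type in which at least half the rows are rich.*

*Proof.* Condition on $(T,u,v)$. Different ordered pairs $z,z'$ involve disjoint sets of arcs, so their arrows are independent. Each is absent with probability at most $\exp(-\theta_\tau\gamma\alpha\beta/(400\ell))$. For large $C_0$ this is at most $n^{-200/N_\tau}$. Apply Lemma 1(a) and sum over the types. ∎

A *trail* of length $t\ge1$ consists of a row $i_0$ followed by triples $(h_q,z_q,i_q)$, $q=1,\dots,t$, with $h_q\in A(z_q)$ and $i_q\in B(z_q)$. Its arcs are $(h_q,\sigma(i_{q-1}))$, and its *weight* is

$$\sum_q\Lambda_{\tau(z_q)}\,\bar c(h_q,\sigma(i_{q-1})).$$

LEMMA 6. *Except with probability $2n^{-20d}$, every family of $f$ trails whose arcs are all distinct and nonbasic, with total length $t$ and total weight $\omega$, satisfies*

$$t\le(f+20d)\ell+12\nu\omega .$$

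*Proof.* Given $(T,u,v)$, the nonbasic reduced costs are independent and nonnegative, with densities at most 1. Thus $E\exp(-8\nu\Lambda_\tau\bar c)\le1/(8\nu\Lambda_\tau)$. The sum of this bound over all choices of one triple is at most $1/8$.

The sum of $n^{-f}2^te^{-8\nu\omega}$ over all ordered families consequently has expectation at most

$$\sum_{f\ge0}\Big(\sum_{t\ge1}4^{-t}\Big)^f<2 .$$

By Markov's inequality, every term is at most $n^{20d}$ except with the stated probability. Take logarithms to base 2. ∎

### 3. The Bound

THEOREM 1. *Let the costs be independent exponentials with mean 1. There is a constant $C$ for which the following holds with probability $1-O(n^{-16})$. For every $d\ge1$, every two relaxed problems* P *and* P′ *of defect at most $d$, and every root of* P, *the optimal solution of* P′ *has at most $Cd\log^9n$ arcs outside the optimal A-P basis of* P. *In particular, one may take* P′ = AP.

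*Proof.* The claim is trivial for $d>n/1000$. By (1), we may assume that $\mathcal G$ holds and that the exceptional events of Lemmas 4–6 occur for no $d\le n/1000$, P or $r$. These events do not involve P′. The rest of the proof is deterministic.

*The difference of the solutions.* Let $(u',v')$ be an optimal dual solution of P′, whose row set is $R'$. Put $\psi_i=u'_i-u_i$ on $R\cap R'$, and $\psi_i=0$ on the rest of $R$.

Let $Y$ be the set of $i\in R\cap R'$ such that $\sigma(i)$ is ordinary, P′ assigns exactly one row $s(i)$ to $\sigma(i)$, and $s(i)\in R$. Counting the failures of these four conditions gives

$$|R\setminus Y|\le d+(2d+1)+2d+d\le7d .$$

So all but $8d$ arcs of the solution of P′ have the form $(s(i),\sigma(i))$ with $i\in Y$.

For $i\in Y$ put $\chi_i=v_{\sigma(i)}-v'_{\sigma(i)}$. Dual feasibility for P′ gives

$$\psi_h\le\chi_i+\bar c(h,\sigma(i))\qquad(h\in R\cap R'),$$

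with equality for $h=s(i)$. Taking $h=i$ and $h=s(i)$, we obtain

$$\psi_i\le\chi_i\le\psi_{s(i)},\qquad\bar c(s(i),\sigma(i))\le\psi_{s(i)}-\psi_i.\tag{5}$$

The map $s$ is injective. It therefore divides $R$ into cycles and at most $7d$ paths, along which $\psi$ is nondecreasing.

Let $V_\lambda$ consist of $R\setminus Y$ and the rows $i\in Y$ with $\psi_i\le\lambda<\psi_{s(i)}$. A path crosses a level at most once, and a cycle does not cross it, so $|V_\lambda|\le14d$. Moreover,

$$i,h\notin V_\lambda\ \text{ and }\ \psi_i\le\lambda\quad\Longrightarrow\quad\psi_h\le\lambda+\bar c(h,\sigma(i)).\tag{6}$$

The reduced cost is zero when $h=\pi(i)$. Hence the inequality $\psi\le\lambda$ passes from child to parent in any piece that avoids $V_\lambda$.

*Concentration within a type.* We claim that each type has a closed interval $K_\tau$, containing $\psi_z$ for all but $O(d)$ rows $z$ of that type, whose length satisfies

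$$\Lambda_\tau|K_\tau|=O(\ell^5).\tag{7}$$

This is trivial if $N_\tau\le22d$. If the type is not long, then $\Lambda_\tau\le4n\beta=O(n\ell^3)$. Lemma 2, applied to both problems, supplies an interval of length $2w=O(\ell^2/n)$.

In the remaining case at least half the rows are rich, so Lemma 5 applies. Given $\lambda$, delete the at most $28d$ rich rows whose pieces meet $V_\lambda\cup V_{\lambda+\theta_\tau}$. Suppose that $z\to z'$ for two remaining rows, and that $\psi_z\le\lambda$. By (6), $\psi\le\lambda$ throughout $B(z)$. Then $\psi_h\le\lambda+\theta_\tau$ for some $h\in A(z')$. Climbing from $h$ gives $\psi_{z'}\le\lambda+\theta_\tau$. Lemma 1(b), with $k=28d$, now yields an interval of length $3\ell\theta_\tau$. This proves (7).

*Counting the nonbasic arcs.* Call $i\in Y$ a *jump* if $(s(i),\sigma(i))$ is nonbasic. By (5), $\psi$ increases strictly at a jump, so all jumps lie on the paths. Every other step of a path has $s(i)=\pi(i)$.

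If a jump $i$ is followed on its path by a next jump $i'$, the path thus climbs the forest from $s(i)$ to $i'$. Associate with $i$ the row $z$ of this stretch given by (3). Distinct jumps receive distinct rows. Call $i$ *regular* if it is not the last jump on its path and both $\psi_i$ and $\psi_z$ lie in $K_{\tau(z)}$.

There are at most $7d$ last jumps. For each type, $O(d)$ jumps have $\psi_z\notin K_\tau$. By monotonicity, at most one jump per path and type has $\psi_z\in K_\tau$ and $\psi_i\notin K_\tau$. Hence $O(d\ell^2)$ jumps are irregular.

The maximal runs of regular jumps form $f=O(d\ell^2)$ trails with distinct nonbasic arcs. On one path, the intervals $[\psi_i,\psi_{s(i)}]$ of the regular jumps associated with type $\tau$ lie in $K_\tau$ and have disjoint interiors. By (5) and (7), the total weight satisfies

$$\omega\le7d\sum_\tau\Lambda_\tau|K_\tau|=O(d\ell^7).$$

Lemma 6 bounds the number of regular jumps by $O(d\ell^9)$. ∎

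If P has defect exactly $d$, the optimal assignment has $d$ arcs at columns absent from the basis. Only the logarithmic factor can therefore be improved.

### 4. Examples

REMARK 1. *The theorem fails for arbitrary costs.* Take $c_{ij}=(i-j)^2$, and delete rows $1,2$ and columns $n-1,n$. The relaxed solution assigns $i$ to $i-2$. Since

$$c_{ii}+c_{i+1,i-1}>c_{i,i-1}+c_{i+1,i},$$

no remaining arc $(i,i)$ has zero reduced cost. The basis misses all $n$ optimal arcs.

REMARK 2. *The theorem fails if the degenerate arcs are omitted from the basis.* Take P = AP with a fixed root $r$. The argument preceding (4) applies with $d=0$. Given $u$ in $\mathcal U$, the links form a random spanning tree with conductances $W(a_e)$. Every conductance at row $i$ is at most $W(-u_i)$, and those leading to high rows are at least $\gamma W(-u_i)$. The associated random walk thus has transition probabilities at most $2/(\gamma n)$.

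Its first $\lfloor\sqrt n/\ell^2\rfloor$ steps visit distinct rows with probability $1-O(\ell^{-2})$. By the Aldous–Broder theorem [12, Chap. 4], the first-entrance edges of the walk have the law of the tree. So with high probability some column $j$ has depth $\Omega(\sqrt n/\ell^2)$. Exchanging along its path solves the problem with $b_r=0$ and $b_j=2$. This problem has defect one, yet its solution differs from the optimal assignment in $\Omega(\sqrt n/\ell^2)$ rows.

## III. THE MODIFIED RELAXATION ALGORITHM

### 1. Sparse Network

Let $G$ be the graph of arcs of cost at most $p=10w$. Except with exponentially small probability, it has $m=O(n\ell^2)$ arcs. Put $L=C_1\ell^9$ and $t=\lceil C_2L\ell\rceil$, with sufficiently large constants.

Call a forest $F\subseteq G$ a *$d$-guide* if every minimum-cost perfect matching of an induced subgraph of $G$ with $n-k$ rows and $n-k$ columns has at most $L(d+k)$ arcs outside $F$. The empty forest is an $n$-guide.

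Each cycle turns a guide into a better one. It uses cost scaling as in [7], but only arcs outside $F$ are rounded, and each scale is stopped early. Giving different arcs different tolerances is an idea found in Lahn and Raghvendra [11]. It is related to the binary lengths of Goldberg and Rao [8].

### 2. Algorithm

**Step 0. Initialization.** Set $F=\emptyset$ and go to Step 2.

**Step 1. Construction of basis.** On entry, a matching $N$ and duals $(u,v)$ solve a smaller assignment problem of defect $k\ge1$.

1.1. Join one matched pair to another if the row of the first has a cheap arc to the column of the second. Grow a breadth-first ball from any pair. As soon as it has more than $8k$ pairs, take the starting column as the root $r$. If before this a new layer is smaller than the current ball, remove the ball, without that layer, from this search and start again.

1.2. Run Dijkstra's algorithm from $r$ along alternating paths, using the arcs of $G$ between nodes of $N$ and their reduced costs. Stop at distance $4w$. Let $F$ consist of the matched arcs and the predecessor arcs of the columns reached.

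**Step 2. Enforcing violated constraints.**

2.1. Subtract node potentials from the costs to obtain $\hat c$ with $\hat c=0$ on $F$. Give potential zero to one node in each component of $F$, isolated nodes included. Then $|\hat c|\le n$ on $G$. Make all $2n$ nodes active, with prices $y=0$.

2.2. For $\varepsilon=2^\ell,2^{\ell-1},\dots,2^{-25\ell}$, perform Steps 2.3 and 2.4 on the active part of $G$, with costs

$$\rho(e)=0\quad(e\in F),\qquad\rho(e)=\varepsilon\lceil\hat c(e)/\varepsilon\rceil+2\varepsilon\quad(e\notin F).$$

The *slack* of $(i,j)$ is $\rho(i,j)-y_i-y_j$. An unmatched arc is *admissible*, directed from column to row, if its slack is zero. A matched arc is admissible, directed from row to column, if it belongs to $F$ or has slack $\varepsilon$.

2.3. Set $N=\emptyset$ and lower every column price by $3\varepsilon$. Repeat the following $t$ times.

- Exchange along admissible augmenting paths, and admissible cycles if desired, until no admissible path leads from a free column to a free row.
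- Make a *dual adjustment*: among the nodes reachable from free columns by admissible arcs, raise column prices by $\varepsilon$ and lower row prices by $\varepsilon$.

2.4. Make the nodes that are still free inactive.

**Step 3. Restoring optimality.**

3.1. Add $y$ to the potentials of Step 2.1 to obtain $(u,v)$. Lower the $u_i$ so that $u_i+v_j=c_{ij}$ on $N$. Choose intervals of length $w$ containing as many $u_i$, and as many $v_j$, as possible. Delete the pairs with a value outside these intervals.

3.2. Direct an arc from the pair of column $j$ to the pair of row $i$ whenever $(i,j)\in G\setminus N$ has reduced cost at most $3n\varepsilon$. Make a depth-first search of this digraph, and delete the tail of every back arc.

3.3. In the remaining acyclic digraph, let $\phi$ at a pair be the least reduced cost of a path ending there, the empty path included. Add $\phi$ to the row variable of the pair and subtract it from the column variable. If $N$ has $n$ pairs, stop. Otherwise a cycle is complete; return to Step 1.

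### 3. Proof of Algorithm

Assume $\mathcal G$ and the conclusion of Theorem 1. We need one more property:

(S) *In every optimal A-P basis, the number of nonbasic arcs with reduced cost at most $n^{-22}$ does not exceed the defect.*

By Lemma 3(a), a given basis has at least $d$ such arcs with probability at most $n^{-20d}$. Hence (1), with $d=1$ covering defect zero, shows that (S) has probability $1-O(n^{-16})$.

We establish three statements.

a. Given a $d$-guide with $d\le n$, Step 2 leaves $k_0\le d/10^5$ rows unmatched.

b. Step 3 then solves a smaller assignment problem of defect $k\le34k_0$. Its duals satisfy $u_i+v_j\le4w$, and the $v_j$ lie in an interval of length $2w$.

c. If $k\ge1$, Step 1 produces a $k$-guide.

**Proof of (a).** Let $y^0$ be the prices at the start of a scale, before they are lowered. After the first scale, let $N_0$ be the matching from the preceding scale. In the first scale, let it be a minimum-cost perfect matching of $G$.

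Each scale maintains two invariants. All slacks are nonnegative multiples of $\varepsilon$. A matched arc has slack zero if it is in $F$, and at most $\varepsilon$ otherwise.

Passing from $2\varepsilon$ to $\varepsilon$ lowers $\rho$ by $2\varepsilon$ or $3\varepsilon$ outside $F$. Thus under $y^0$ the slacks are nonnegative on $F$ and at least $-3\varepsilon$ elsewhere, and the invariants hold once the column prices are lowered. Exchanges preserve them.

A dual adjustment decreases the slack only on inadmissible unmatched arcs, because a matched column can be reached only through its row. It increases the slack of a matched arc only if that arc is inadmissible, that is, outside $F$ with slack zero. So adjustments also preserve the invariants.

Let $N$ be the matching at the end of the scale. Suppose it leaves $f$ active rows free, and that $k'$ rows were made inactive earlier. Let $N'$ be a minimum-cost perfect matching in $G$ on the nodes of $N$. Then

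$$\hat c(N)+2\varepsilon|N\setminus F|\le\rho(N)\le\rho(N')+\varepsilon|N\setminus F|\le\hat c(N')+3\varepsilon|N'\setminus F|+\varepsilon|N\setminus F| .$$

Since $\hat c(N')\le\hat c(N)$,

$$|N\setminus F|\le3|N'\setminus F|\le3L(d+k'+f).\tag{8}$$

For any prices, $\rho(N_0)-\rho(N)$ equals the total price of the free nodes, plus the total slack of $N_0$, minus the total slack of $N$. We compare this identity for $y^0$ and for the final prices.

- The total price of the free nodes has risen by $f(t-3)\varepsilon$.
- Under $y^0$, the slack of $N_0$ is at most $3\varepsilon Ld$ in the first scale and at most zero afterward. The slack of $N$ is at least $-3\varepsilon|N\setminus F|$.
- Under the final prices, the slack of $N_0$ is nonnegative and that of $N$ is at most $\varepsilon|N\setminus F|$.

Together with (8), these give

$$f(t-3)\le3Ld+4|N\setminus F|\le15L(d+k'+f).$$

For large $C_2$, the inequality $k'\le d$ now implies $f\le d/(10^5(26\ell+1))$. Induction over the $26\ell+1$ scales proves (a).

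**Proof of (b).** Now $\varepsilon\le n^{-25}$. At the start of Step 3.1, reduced costs are at least $-3\varepsilon$ on the active part of $G$ and at most zero on $N$. Lowering the $u_i$ preserves the first bound.

By Lemma 2, at most $16k_0$ pairs are deleted, and afterward $u_i+v_j\le3w$. Arcs outside $G$ then have reduced cost at least $7w$. So $N$ is within $3n\varepsilon$ of optimal for the relaxed problem Q on its nodes, whose defect is at most $17k_0$.

Each back arc, together with a path of the search tree, gives an alternating cycle. Exchanging along it produces a solution within $3n\varepsilon+3n^2\varepsilon\le n^{-22}$ of the optimum of Q. Take any optimal A-P basis of Q. The excess cost of a solution is the sum of its reduced costs with respect to that basis. Hence every arc of the cycle, matched or not, has such a reduced cost at most $n^{-22}$.

By (S), the arcs with this property form a spanning tree with at most $17k_0$ additional arcs. Their cycle space has dimension at most $17k_0$. Our cycles are linearly independent, since each has its own back arc. Step 3.2 therefore deletes at most $17k_0$ pairs.

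Finally, $-3n\varepsilon\le\phi\le0$. Step 3.3 makes the reduced costs in the acyclic digraph nonnegative, by the definition of $\phi$. Every other unmatched arc had reduced cost greater than $3n\varepsilon$ and remains feasible. Matched arcs remain tight. This proves (b). In particular, $k\le d/1000$.

**Proof of (c).** Let $Z$ be the union of the balls removed so far in Step 1.1. If nonempty, it has fewer than $|Z|$ out-neighbors outside itself. Its rows thus have fewer than $2|Z|+k$ cheap neighbors among all columns. If $|Z|\le n/4$, expansion forces $|Z|<k$. A removal adds at most $8k$ pairs, so by induction $|Z|<k$ throughout. The search must therefore succeed, and by doubling the successful ball has radius at most $\ell$.

Let $T$ be the optimal A-P basis rooted at $r$, with duals $(u^*,v^*)$. Along an arc of Step 1.1, $v^*$ increases by at most $\theta_0$. Thus more than $8k$ columns have $v_j^*\le\ell\theta_0\le w$. By Lemma 2, all but $8k$ columns have $v_j^*\le2w$.

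The reduced distance of such a column from the root is $v_j^*-v_j+v_r\le4w$. An arc outside $G$ has reduced cost greater than $6w$. Hence Step 1.2 finds exactly the arcs of $T$, except for those at no more than $8k$ columns.

Now let $N'$ be a minimum-cost perfect matching of an induced subgraph of $G$, with $n-k'$ pairs. The guide inequality is trivial if $k'>n/1000$. Otherwise apply Lemma 2 to an optimal dual solution for that subgraph. After at most $16k'$ pairs are deleted, all dual sums are at most $3w<p$. What remains therefore solves a relaxed problem of defect at most $17k'$, with the arcs outside $G$ allowed. By Theorem 1,

$$|N'\setminus F|\le16k'+8k+C\max(k,17k')\,\ell^9\le L(k+k').$$

This proves (c).

The parameter of the guide starts at $n$ and falls by a factor of at least 1000 in each cycle. Each cycle makes $(26\ell+1)t=O(\ell^{11})$ dual adjustments.

It remains to treat costs uniform on $[0,1]$. The algorithm reads only the values $\min(c_{ij},p)$. These values also suffice to verify its final certificate, since $u_i+v_j\le4w<p$. For one such value, the likelihood ratio of the uniform model to the exponential model has second moment

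$$e^p-1+(1-p)^2e^p=1+O(p^3).$$

Since $n^2p^3\to0$, the second moment for the whole matrix is bounded. By the Cauchy–Schwarz inequality, a failure probability of $O(n^{-16})$ becomes $O(n^{-8})$. We have proved the following.

THEOREM 2. *Let the costs be independent, and either all exponential with mean 1 or all uniform on $[0,1]$. With probability $1-O(n^{-8})$, the algorithm finds an optimal assignment and an optimal dual solution in $O(\log n)$ cycles, with $O(\log^{12}n)$ dual adjustments in all.*

## IV. COMPUTATIONAL CONSIDERATIONS

The exchanges between two dual adjustments can be made in $O(m\log n)$ operations. An exchange reverses the admissible arcs of $F$ that it uses and makes its other arcs inadmissible. We use the dynamic trees of Sleator and Tarjan [15], which support linking, cutting, rerooting, and finding the root or a marked arc on a path, each in $O(\log n)$ time.

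Keep a forest of admissible arcs directed toward its roots, initially empty, with the arcs outside $F$ marked. All nodes are initially live. Take a live free column and let $z$ be the root of its tree.

1. If $z$ is a free row, exchange along the path by rerooting at the column and cutting the marked arcs of the path.
2. If $z$ has an admissible arc to a live node in another tree, link that arc.
3. If it has one to a node in its own tree, exchange along the resulting cycle by rerooting at that node and cutting the marked arcs of the cycle. The closing arc, if it is in $F$, remains available in the reverse direction.
4. Otherwise declare $z$ dead and cut the arcs entering it.

A cut arc is never linked again. Every cycle uses up an arc outside $F$, since $F$ is a forest. There are thus $O(m)$ tree operations. No admissible arc ever leads from a dead node to a live one, and free rows stay live. So no augmenting path remains once all free columns are dead.

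With the probability stated in Theorem 2, the algorithm therefore takes $O(n\log^{15}n)$ operations on real numbers after $G$ has been extracted. If it exceeds this bound or its certificate fails, the $O(n^3)$ method of [9] can be run instead. The answer is then always correct, and the expected bound is unchanged.

We do not claim this running time as a record. Minimum-cost flow with polynomially bounded integer data can be solved in almost linear time [3], and a near-linear bound has recently been announced [13]. The point of Theorem 2 is the small number of bases and Hungarian dual adjustments. Our constants are far too large for practical use, and we report no experiments.

## V. CONCLUDING REMARKS

The uniformity of Theorem 1 is what allows it to be used repeatedly. Each relaxed problem met by the algorithm depends on the costs through all earlier cycles, but no account of that dependence is needed. For the same reason, the theorem is a sensitivity result. With high probability, a single optimal A-P basis of AP contains all but $O(d\log^9n)$ arcs of the new optimum after any $d$ rows and any $d$ columns are removed.

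We have not tried to minimize the exponent 9, and we have proved Theorem 1 only for exponential costs. Theorem 2 concerns a stronger enforcement step than the disjoint path rule of Hung and Rom. The asymptotic number of cycles of their original rule is not determined here.
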